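# Output Perturbation Beyond Convexity: Undecidable Stability and Busy Beaver Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Fredrikson, Wu, Jha and Naughton (2015) showed that output perturbation privately learns every convex-Lipschitz-bounded problem. The reason is that such problems have accurate rules whose parameters barely move when one example is replaced. We ask how far this extends without convexity.

Call a problem *stably learnable* if it has deterministic rules whose worst-case excess training error and parameter sensitivity both tend to zero. We prove that stable learnability is undecidable, even for quadratic losses on a simplex with three possible examples.

We then determine how slow a stably learnable problem can be. Let $B(m)$ be the largest number printed by an $m$-bit program. Consider bounded Lipschitz problems with three possible examples, on a ball of dimension $d\ge 8$. For small $\alpha$ and constant privacy and confidence, the worst-case sample size at which output perturbation reaches excess training error $\alpha$ is $B(\alpha^{-\Theta(d)})$. One problem in each dimension attains the lower bound, against every deterministic rule and every data-independent noise added to the parameters. For generalization error with failure probability $\delta$, the bound holds up to a cap of order $\delta^{-1/4}$. Yet the same problems have empirical minimizers with uniform stability $O(1/n)$, and other private mechanisms learn them easily.

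## 1 Introduction

Output perturbation trains a model and adds noise to its parameters. The noise must hide the effect of any one example, so the method depends on finding a learning rule whose parameters are insensitive to the data. Wu et al. [21] call this property *$\ell_2$-RO stability*. They show that regularization supplies it for all convex-Lipschitz-bounded problems: with $n$ examples, excess training error $\alpha$ is compatible with sensitivity $O(1/(\alpha n))$.

Their analysis builds on a theorem of Shalev-Shwartz et al. [19]: every learnable problem has a possibly randomized rule whose *losses* are stable. Wu et al. observe that stable losses do not suffice for output perturbation, and they use convexity to obtain stable parameters. Two questions remain. Which other problems have stable parameters? And when a problem has them, what sample size can be guaranteed?

We show that the first question has no algorithmic answer, and that the answer to the second outgrows every computable function. Both facts appear when the data take only three values. A distribution is then a point of a triangle, and a stable rule is a slowly varying map from the triangle to the parameters. If accuracy forces the boundary of the triangle onto a given loop, the rule must contract that loop. The sample size limits how complicated the contraction can be.

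Our contributions are the following.

- **Undecidability.** No algorithm decides whether a quadratic loss on a simplex, with three possible examples, is stably learnable. All our instances have an exact empirical minimizer whose losses are stable with rate $6/n$.

- **The optimal stability bound.** Among stably learnable, bounded, Lipschitz problems with three examples in dimension $d\ge8$, the factor $O(1/\alpha)$ of the convex case becomes $B(\alpha^{-\Theta(d)})$. We prove both directions. With two examples the factor is only $\alpha^{-O(d)}$.

- **The cost of output perturbation.** The same quantity is the worst-case sample complexity of output perturbation for training error, whatever data-independent noise it uses. For generalization error the lower bound is $\min\{B(\alpha^{-d/200}),(10\delta)^{-1/4}\}-1$. This last bound also covers randomized rules that are private for each value of their seed.

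The link between three-party tasks and loop contraction is known from distributed computing [12, 14]. The passage from undecidability to non-computable geometric bounds is due to Nabutovsky [18]. Section 5 explains what we borrow.

Section 2 fixes definitions. Section 3 studies stable rules, and Section 4 applies the results to private learning. Sections 5 and 6 discuss earlier work and limitations. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Learning Theory

A problem $P=(\mathcal H,Z,\ell)$ has a compact hypothesis space $\mathcal H\subseteq\mathbb R^d$, a set $Z$ of possible examples, and a loss $\ell$. Write $L_{\mathcal D}(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z)$. A hypothesis is *$\alpha$-optimal for $\mathcal D$* if it minimizes $L_{\mathcal D}$ over $\mathcal H$ up to an additive $\alpha$. A deterministic rule $A:Z^n\to\mathcal H$ is *$\alpha$-accurate* if, for every $S$, the hypothesis $A(S)$ is $\alpha$-optimal for the empirical distribution of $S$. Two samples are *neighbors* if they differ in one position.

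**Definition 1 (Stability [19, 21]).** The rule $A$ is *$\ell_2$-RO stable with rate $\gamma$* if $\|A(S)-A(S')\|\le\gamma$ for all neighbors $S,S'$. It is *strongly-uniform-RO stable with rate $\gamma$* if $|\ell(A(S),z)-\ell(A(S'),z)|\le\gamma$ for all neighbors and all $z$.

Unless we say otherwise, "rate" refers to $\ell_2$-RO stability.

**Definition 2 (Stable Learnability).** $P$ is *stably learnable* if, for every $\eta>0$ and all large $n$, it has an $\eta$-accurate rule with rate $\eta$. The *stability constant* $\Lambda(P,\alpha)$ is the infimum of those $\Lambda$ for which, at every $n$, there is an $\alpha$-accurate rule with rate $\Lambda/n$.

If $\Lambda(P,\alpha)$ is finite for every $\alpha>0$, then $P$ is stably learnable.

### 2.2 Computability

Fix a universal machine $U$ from bit strings to natural numbers. Thus every partial computable $\psi$ has a prefix $\sigma$ with $U(\sigma u)=\psi(u)$ for all $u$. The *Busy Beaver function* [5] is
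$$B(m)=\max\{U(u): |u|\le m,\ U(u)\text{ halts}\}.$$
Universality gives two facts for large $m$.

- **(B1)** For each total computable $f$ there is a constant $k$ with $f(B(m))\le B(m+k)$.
- **(B2)** $B(m)\ge2^{m-k}$ for some constant $k$.

Together they show that $B$ eventually exceeds every computable function. Our absolute constants may depend on $U$.

### 2.3 Differential Privacy

A mechanism $M$ is $\varepsilon$-differentially private if $\Pr[M(S)\in O]\le e^\varepsilon\Pr[M(S')\in O]$ for all neighbors and all events $O$. We use the following fact [9, 11]. If $A$ has rate $\gamma$ and $\kappa$ has density proportional to $e^{-\varepsilon\|\kappa\|/\gamma}$, then $A(S)+\kappa$ is $\varepsilon$-differentially private, and
$$\Pr\big[\|\kappa\|>d\ln(d/\delta)\gamma/\varepsilon\big]\le\delta. \tag{1}$$
This is the noise used in [21]. Our lower bounds allow any noise.

**Definition 3 (Output Perturbation).** An *$\varepsilon$-private output perturbation* consists of a map $A:Z^n\to\mathbb R^d$ and a random vector $\kappa$, independent of the data, such that $A(S)+\kappa$ is $\varepsilon$-differentially private. It releases the Euclidean projection of $A(S)+\kappa$ onto the convex set $\mathcal H$. A *seeded* output perturbation first draws a data-independent seed, which selects one such pair $(A,\kappa)$.

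### 2.4 Our Setting

A problem is *standard* if $\mathcal H$ is the ball of radius $2$ in $\mathbb R^d$ and each $\ell(\cdot,z)$ is $1$-Lipschitz with values in $[0,1]$. If the losses are also convex, the stability theorem of [21] with regularization parameter $\alpha/2$ gives
$$\Lambda(P,\alpha)\le 8/\alpha. \tag{2}$$

Let $T\subset\mathbb R^2$ be an equilateral triangle with corners $c_0,c_2,c_4$ on the unit circle. Let $c_1,c_3,c_5$ be the midpoints of its sides, so that $c_0,\dots,c_5$ run in cyclic order. These indices are read modulo $6$. When there are three examples we take $Z=\{c_0,c_2,c_4\}$, and we identify a distribution with its mean $x\in T$.

Let $\mathcal T_n$ be the set of means of samples of size $n$. Two such points are *adjacent* if replacing one example turns one into the other. This cuts $T$ into $n^2$ small triangles. Let $S_x$ be the sorted sample with mean $x$. For adjacent $x,x'$, the samples $S_x$ and $S_{x'}$ differ in at most two positions.

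## 3 Norm Stability and Computability

The section has three parts.

**Stable rules contract loops.** Section 3.1 attaches to certain graphs a number $F(G)$, the size of the smallest contraction of a marked loop. These numbers encode the halting problem.

**Quadratic losses are already undecidable.** Section 3.2 turns each such graph into a quadratic problem that needs $F(G)$ examples.

**The worst stability constant is a Busy Beaver number.** Section 3.3 packs infinitely many graphs into one Lipschitz problem and proves a matching upper bound.

### 3.1 Stable Rules Contract Loops

A simplicial complex is *flag* if every clique of its graph spans a face. Let $K$ be a finite two-dimensional flag complex with an induced cycle $v_0,\dots,v_5$. Add vertices $b_0,\dots,b_5$ and the six tetrahedra $\{b_i,b_{i+1},v_i,v_{i+1}\}$. We call the graph $G$ of the resulting complex a *collared graph* with *core* $K$.

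The new complex is again flag. Indeed, a clique containing $b_i$ uses only the indices $i-1,i,i+1$, and it cannot use both $i-1$ and $i+1$. In particular, cliques have at most four vertices.

For $y$ in the probability simplex $\Delta_G$ on the vertices of $G$, put
$$p(y)=\sum_{i=0}^5y_{b_i}c_i,\qquad Q(y)=\sum_{v\ne v',\ v\not\sim v'}y_vy_{v'},$$
where the second sum is over ordered pairs. The set $E_G=\{y:Q(y)=0\}$ is the geometric realization of the complex. For a boundary point $x=(1-\lambda)c_i+\lambda c_{i+1}$ of $T$, define
$$\beta(x)=(1-\lambda)b_i+\lambda b_{i+1},\qquad \nu(x)=(1-\lambda)v_i+\lambda v_{i+1}.$$
For $t\in[0,1]$, the point $t\beta(x)+(1-t)\nu(x)$ lies in $E_G$, and $p$ sends it to $tx$. Hence $p(E_G)=T$.

**Definition 4 (Filling).** An *$n$-filling* of $G$ labels the points of $\mathcal T_n$ by vertices of $G$, subject to two conditions.

1. Adjacent points receive equal or adjacent labels.
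2. Points on the side $[c_{2i},c_{2i+2}]$ receive labels in $\{b_{2i},b_{2i+1},b_{2i+2}\}$.

Let $F(G)$ be the least $n$ for which an $n$-filling exists, and $F(G)=\infty$ if there is none.

**Lemma 1 (Rounding Lemma).** *Suppose $y:\mathcal T_n\to\Delta_G$ satisfies*
$$Q(y(x))\le\tfrac1{100},\qquad\|p(y(x))-x\|\le\tfrac1{10},\qquad\|y(x)-y(x')\|_\infty\le\tfrac1{10}$$
*for all $x$ and all $x'$ adjacent to $x$. Then $n\ge F(G)$.*

To obtain the filling, we label each point by its heaviest coordinate. The next lemma says that nothing but the loop stands in the way of a stable rule.

**Lemma 2.** *The following are equivalent.*

1. *$F(G)<\infty$.*
2. *The cycle $v_0,\dots,v_5$ is null-homotopic in $K$.*
3. *For each $\eta\in(0,1)$ there is a Lipschitz map $\varphi:T\to E_G$ that equals $\beta$ on $\partial T$ and satisfies $\|p(\varphi(x))-x\|\le\eta$ on $T$.*

Whether a loop contracts is an instance of the word problem for groups. We need a version that controls the size of the instance.

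**Lemma 3.** *There are constants $C_0,k_0$ and a computable map from strings $u$ to collared graphs $G_u$ with at most $C_0(|u|+1)$ vertices, such that $F(G_u)<\infty$ exactly when $U(u)$ halts. For every large $m$, some $u$ with $|u|\le m$ satisfies*
$$B(m-k_0)<F(G_u)<\infty .$$

Our last tool converts a guarantee on random samples into a guarantee on a whole grid of samples.

**Lemma 4.** *Suppose that $|Z|=3$ and that, for every $\mathcal D$, a seeded mechanism run on $S\sim\mathcal D^n$ returns an $\alpha$-optimal hypothesis for $\mathcal D$ with probability at least $1-\delta$. If $\delta(n+1)^4\le1/10$, then there are a seed and a permutation $\sigma$ of the positions with the following property. For every $x\in\mathcal T_n$, the mechanism run with that seed on $\sigma S_x$ returns an $\alpha$-optimal hypothesis for $x$ with probability at least $9/10$.*

### 3.2 Quadratic Losses

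Given a collared graph $G$, let $P_G$ be the problem with hypothesis space $\Delta_G$ and loss
$$\ell(y,z)=\|p(y)-z\|^2+Q(y).$$
This is least squares, with a penalty for using two conflicting coefficients together. The loss is a quadratic polynomial with rational coefficients. Since $p(E_G)=T$, the excess risk of $y$ under the distribution $x$ is exactly
$$\|p(y)-x\|^2+Q(y). \tag{3}$$

**Theorem 1.** *Let $G$ be a collared graph.*

**(a)** *$P_G$ has an exact empirical risk minimizer that is strongly-uniform-RO stable with rate $6/n$.*

**(b)** *If $F(G)<\infty$, then $\Lambda(P_G,\alpha)<\infty$ for every $\alpha>0$.*

**(c)** *Every $\frac1{100}$-accurate rule with rate $\frac1{20}$ has $n\ge F(G)$.*

**(d)** *Suppose a randomized rule has rate $\frac1{20}$ for each value of its seed. Suppose also that, for every $\mathcal D$, its output on $S\sim\mathcal D^n$ is $\frac1{100}$-optimal for $\mathcal D$ with probability at least $1-\delta$. Then $n+1\ge\min\{F(G),(10\delta)^{-1/4}\}$.*

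*Consequently, stable learnability of quadratic losses on a simplex with three examples is undecidable. Among the stably learnable instances in dimension $d$, the sample size in (c) can be $B(\Omega(d))$.*

The theorem separates the two stability notions of [21]. Stable losses are always available, with an explicit constant. Stable parameters may be impossible, or may be possible only at a sample size that has no computable bound.

The same proof applies with hypothesis space $E_G$. The loss is then the ordinary convex squared loss, and the constraint is a form of structured sparsity with at most four nonzero coefficients.

### 3.3 The Stability Constant

To fix the dimension, we embed the complexes with controlled distortion.

**Lemma 5.** *There is a constant $C_1\ge3$ with the following property. Let $d\ge8$ and $0<s<1/C_1$, and let $G$ be a collared graph with at most $(C_1s)^{-d/48}$ vertices. Then there are rational vectors $a_v$ in the unit ball of $\mathbb R^{d-2}$, one for each vertex of the core, such that the map $\iota(y)=\big(p(y),\sum_vy_va_v\big)$ satisfies*
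$$\|\iota(y)-\iota(y')\|\ge s\|y-y'\|_\infty\qquad(y,y'\in E_G).$$

We now place graphs at different scales inside $T$. Let $j_0\ge5$ be a sufficiently large absolute constant. For $j\ge j_0$ put
$$s_j=2^{-j},\qquad o_j=8s_jc_0,\qquad R_j=o_j+s_jT,\qquad M_j=(C_1s_j)^{-d/48}.$$
The triangles $R_j$ lie within $9/32$ of the origin, hence inside $T$. Each $R_j$ is at distance more than $s_j$ from all the others.

Let $\mathcal G=(G_j)_{j\in J}$ be a family of collared graphs, indexed by some integers $j\ge j_0$, in which $G_j$ has at most $M_j$ vertices. Let $\iota_j$ be given by Lemma 5 with $s=s_j$, and set
$$X_j=(o_j,0)+s_j\,\iota_j(E_{G_j}),\qquad X=\Big(\big(T\setminus\textstyle\bigcup_{j\in J}\operatorname{int}R_j\big)\times\{0\}\Big)\cup\bigcup_{j\in J}X_j .$$
We call the first part of $X$ its *flat part*. Write $\pi(w)$ for the first two coordinates of $w\in\mathbb R^d$. The set $X$ is compact, contains the origin, and lies in the unit ball. Moreover $\pi(X)=T$, $\pi(X_j)=R_j$ and $\partial R_j\times\{0\}\subseteq X_j$.

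Let $P(\mathcal G)$ be the standard problem with loss
$$\ell(w,z)=\tfrac1{12}\big(\|\pi(w)-z\|^2+\operatorname{dist}(w,X)\big).$$
This is mean estimation in the plane, plus a penalty that does not depend on the data. The excess risk of $w$ under $x$ is
$$\tfrac1{12}\big(\|\pi(w)-x\|^2+\operatorname{dist}(w,X)\big). \tag{4}$$
Choosing any point of $X$ above the sample mean gives an empirical minimizer that is strongly-uniform-RO stable with rate $1/(2n)$.

**Proposition 1.**

**(a)** *If $F(G_j)<\infty$ for every $j\in J$, then $\Lambda(P(\mathcal G),\alpha)<\infty$ for every $\alpha>0$.*

**(b)** *Let $j\in J$ and $62\alpha^{1/4}\le s_j$. Suppose that $w(x)$ is $\alpha$-optimal for $x$ at each $x\in\mathcal T_n$, and that $\|w(x)-w(x')\|\le72\sqrt\alpha$ for adjacent $x,x'$. Then $n\ge F(G_j)$.*

Informally, a learner may ignore the graphs that are too small to affect its risk, but it must fill all the others. Putting the hardest fillable graph at every scale gives our main theorem.

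**Theorem 2.** *There are absolute constants $\alpha_0>0$ and $C$ such that the following hold.*

**(a)** *For every $d\ge8$ there is a stably learnable standard problem $P_d$ with three examples such that, for all $\alpha\le\alpha_0$,*
$$\Lambda(P_d,\alpha)\ge B(\alpha^{-d/200}).$$

**(b)** *Every stably learnable standard problem $P$ in dimension $d$ with three examples satisfies, for all $\alpha\le1/2$,*
$$\Lambda(P,\alpha)\le B(\alpha^{-Cd}).$$

**(c)** *If such a problem has only two examples, then $\Lambda(P,\alpha)\le\alpha^{-Cd}$.*

Parts (a) and (b) identify the best possible replacement for (2), up to the constant in the exponent. The upper bound reflects the fact that $\alpha^{-O(d)}$ bits describe a problem to accuracy $\alpha$, and a program holding these bits can search for a stable rule. Part (c) shows that three examples are the fewest for which the phenomenon occurs.

## 4 Applications

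A lower bound on sensitivity does not immediately limit output perturbation, because an unusual noise distribution might tolerate large sensitivity in some directions. For our problems it cannot. When all examples are equal, the good hypotheses lie in a small ball. The noise must therefore be small, and privacy then forces the rule to be stable.

**Theorem 3.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. In (a) and (b), let $d\ge8$ and $\alpha\le\alpha_0$, and consider the problem $P_d$.*

**(a) Training error.** *If an $\varepsilon$-private output perturbation has excess training error at most $\alpha$ with probability at least $9/10$ on every sample, then*
$$n\ge B(\alpha^{-d/200}).$$

**(b) Generalization error.** *If an $\varepsilon$-private output perturbation, possibly seeded, returns an $\alpha$-optimal hypothesis with probability at least $1-\delta$ under every distribution, then*
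$$n+1\ge\min\big\{B(\alpha^{-d/200}),\ (10\delta)^{-1/4}\big\}.$$

**(c) Upper bound.** *Let $\alpha\le1/2$. For every stably learnable standard problem with three examples, output perturbation with the noise of Section 2.3 achieves both guarantees with probability at least $1-\delta$ whenever*
$$n\ge B(\alpha^{-Cd})\ln(2/\delta)/\varepsilon .$$

By (b) and (c), output perturbation learns $P_d$ with logarithmic dependence on $1/\delta$. However, the coefficient of that logarithm has no computable bound in $1/\alpha$. To see this, apply (b) with $(10\delta)^{-1/4}=B(\alpha^{-d/200})$.

**Comparison with perturbing the counts.** Privacy itself is cheap here. Add Laplace noise of scale $2/\varepsilon$ to the three counts, project the resulting frequencies onto the simplex, and minimize the risk under that distribution. Changing a distribution by $t$ in total variation changes every excess risk by at most $2t$. This mechanism therefore learns every standard three-example problem from
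$$O\big((\alpha^{-2}+(\alpha\varepsilon)^{-1})\ln(2/\delta)\big)$$
examples. The Busy Beaver cost is specific to adding the noise to the parameters.

**Deciding whether output perturbation works.** The problem $P_d$ uses infinitely many graphs. A single graph gives a finitely described problem.

**Corollary 1.** *There is no algorithm for the following task. The input is a finite union $X\subset\mathbb R^8$ of polytopes with algebraic vertices, which defines the loss of Section 3.3. The task is to decide whether, for every $\alpha>0$, some $1$-private output perturbation at some sample size has excess training error at most $\alpha$ with probability at least $9/10$ on every sample.*

## 5 Related Work

**Stability and private learning.** Uniform stability was introduced by Bousquet and Elisseeff [3] and tied to learnability in [19]. Output perturbation for regularized learning goes back to Chaudhuri et al. [9], and Bassily et al. [1] established optimal private rates for convex losses. Lowy and Razaviyayn [15] extended the method to further objectives and solvers.

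Xu et al. [22] showed that sparse algorithms cannot be uniformly stable. Charles and Papailiopoulos [7] proved uniform stability for some nonconvex losses, assuming a consistent choice among minimizers, and asked how to construct such a choice. Theorem 1 shows that even deciding whether a stable choice of approximate minimizers exists is impossible in general. Chakraborty et al. [6] recently found sharp or nearly sharp tradeoffs between stability and accuracy for mean estimation and nonparametric regression. Those tradeoffs are all given by elementary functions. Chase et al. [8] use topological arguments to limit a different notion, global stability.

**Undecidability in learning.** Ben-David et al. [2] and Caro [4] showed that learnability itself can be undecidable for infinite classes. Our problems are all easy to learn, privately as well. What is undecidable is whether this can be done with stable parameters. We know of no earlier undecidability result, or non-computable lower bound, for parameter stability or output perturbation.

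**Sources of the method.** Gafni and Koutsoupias [12] and Herlihy and Rajsbaum [14] proved that three-process distributed tasks are undecidable by reducing from loop contraction. Our fillings are essentially solutions of their loop agreement task. Nabutovsky [18] derived non-computable geometric lower bounds from undecidability; see also [20]. Lemma 3 follows that pattern. Lemma 5 is a simple random thick embedding in the spirit of Gromov and Guth [13].

What we add is the realization of these obstructions by learning problems, where the objective must be linear in the distribution. We also add the reduction from arbitrary additive noise and the matching bounds in $\alpha$ and $d$.

## 6 Conclusion

The guarantee of Wu et al. cannot be extended to all stably learnable problems with any computable bound, and membership in that class cannot be decided. For standard problems with three examples in dimension $d\ge8$, the exact replacement for their $O(1/\alpha)$ stability constant is $B(\alpha^{-\Theta(d)})$.

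The results have limits. They allow projection after the noise is added, but not arbitrary post-processing. The generalization lower bound has force only when $\delta$ is small, and we claim none at constant confidence. The problem $P_d$ is not computable. This is unavoidable, because the search in Appendix A.9 would give a computable bound for any computable, stably learnable problem. The instances of Theorem 1 and Corollary 1 are finite and computable. We do not know the smallest dimension in which these phenomena occur.

## A Proofs

We twice use the following observation. Extend a map on $\mathcal T_n$ affinely over each small triangle, and suppose that adjacent values differ by at most $h$. Then moving the argument by $t$ times a grid edge changes the extension by at most $th$. This holds because every small triangle has an edge in each of the three grid directions.

### A.1 Proof of Lemma 1

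The Motzkin–Straus theorem [17] states that, in a graph with clique number $\omega$, every probability vector satisfies $\sum_{v\sim v'}y_vy_{v'}\le1-1/\omega$, the sum being over ordered pairs. Here $\omega=4$, so
$$\max_vy_v\ge\sum_vy_v^2=1-\sum_{v\sim v'}y_vy_{v'}-Q(y)\ge0.24$$
for each $y=y(x)$. Label $x$ by a vertex of largest weight in $y(x)$.

Let adjacent points $x,x'$ have labels $v,v'$. Then $y(x)_v\ge0.24$ and $y(x)_{v'}\ge0.14$. If $v$ and $v'$ were distinct and nonadjacent, we would have $Q(y(x))\ge2(0.24)(0.14)>0.01$, a contradiction.

Now let $x$ lie on the side $[c_{2i},c_{2i+2}]$, and let $e=2c_{2i+1}$ be the outward unit normal of that side. The inner product of $e$ with $x,c_{2i},c_{2i+1},c_{2i+2}$ is $1/2$, and with the other three points $c_k$ it is negative. Since $\langle e,p(y(x))\rangle\ge0.4$, the vertices $b_{2i},b_{2i+1},b_{2i+2}$ carry weight at least $0.8$. Every other vertex has weight at most $0.2$ and is not the label. The labels therefore form an $n$-filling. ∎

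### A.2 Proof of Lemma 2

*(1) implies (2).* The complex is flag, so a filling extends to a simplicial map $T\to E_G$. The corner $c_{2i}$ lies on two sides, which forces its label to be $b_{2i}$. Each side maps into the corresponding path $b_{2i},b_{2i+1},b_{2i+2}$. Paths are contractible, so the boundary map is homotopic to the cycle $b_0,\dots,b_5$. That cycle is therefore null-homotopic in $E_G$. Composing with the simplicial retraction onto $K$ given by $b_i\mapsto v_i$ proves (2).

*(2) implies (3).* The piecewise linear loop $\nu$ extends continuously to $T$ with values in $K$. By relative simplicial approximation [23], it has a piecewise linear, hence Lipschitz, extension $\bar\nu$. On $\eta T$ put $\varphi(x)=\bar\nu(x/\eta)$. For $x\in\partial T$ and $t\in[\eta,1]$ put
$$\varphi(tx)=t'\beta(x)+(1-t')\nu(x),\qquad t'=\frac{t-\eta}{1-\eta}.$$
The two pieces are Lipschitz and agree at $t=\eta$. On the first piece $p\circ\varphi=0$. On the second $p(\varphi(tx))=t'x$, with $|t-t'|\le\eta$. This proves (3).

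*(3) implies (1).* Take $\eta=1/10$ and apply Lemma 1 to $\varphi$ on $\mathcal T_n$, with $n$ large. ∎

### A.3 Proof of Lemma 3

We use two facts from [16, Chapter IV].

- *Britton's lemma* implies the following. If a letter $t$ is adjoined to a group with the relations that $t$ commutes with a subgroup $L$, then an element of the original group commutes with $t$ only if it lies in $L$.
- *Higman's theorem* states that a finitely generated group with a recursively enumerable set of relators embeds in a finitely presented group.

Start with the free group on $g_0,g_1,h$. For a string $u$ of length $k$, put $\bar u=g_{u_1}\cdots g_{u_k}$ and $h_u=\bar uh\bar u^{-1}$. The elements $h_u$ belong to the usual free basis of the normal closure of $h$. Thus $h_u$ lies in $L=\langle h_{u'}:U(u')\text{ halts}\rangle$ exactly when $U(u)$ halts.

Adjoin a letter $t$ commuting with $L$, and embed the result in a finitely presented group $\Gamma$. Fix words of $\Gamma$ that represent $g_0,g_1,h,t$. The commutator $[t,h_u]$ becomes a computable word $W_u$ of length $O(|u|+1)$. It is trivial in $\Gamma$ exactly when $U(u)$ halts.

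Add to the presentation of $\Gamma$ a generator $g$ and the relator $g^{-1}W_u$, and form the presentation complex. Its fundamental group is $\Gamma$, and the loop $g$ represents $W_u$. Triangulate it as follows. Divide each generator loop into three edges. In each two-cell, insert a ring of new vertices parallel to the boundary, triangulate the annulus between them, and cone off the ring. This uses $O(|u|+1)$ simplices.

Let $K$ be the barycentric subdivision. It is flag, and the loop $g$ becomes an induced six-cycle. Adding the collar gives $G_u$. By Lemma 2, $F(G_u)<\infty$ exactly when $U(u)$ halts.

For the last claim, define
$$f(r)=1+\max\{U(u):|u|\le r,\ F(G_u)\le r\},$$
with $\max\emptyset=0$. The condition $F(G_u)\le r$ can be tested by finite search, and it implies halting. So $f$ is total and computable. By (B1) there is a $k_0$ with $f(B(m-k_0))\le B(m)$ for large $m$. By (B2), $r=B(m-k_0)$ is at least $m$ for large $m$. If every halting $u$ with $|u|\le m$ had $F(G_u)\le r$, then $f(r)>B(m)$, a contradiction. ∎

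### A.4 Proof of Lemma 4

When $x\in\mathcal T_n$ is the sampling distribution, $x$ is a most likely value of the sample mean [10, proof of Theorem 11.1.4]. It therefore has probability at least $1/|\mathcal T_n|$. Conditioned on having mean $x$, the sample is distributed as $\sigma S_x$ for a uniform permutation $\sigma$. The failure probability on $\sigma S_x$, averaged over $\sigma$ and the seed, is thus at most $\delta|\mathcal T_n|$.

Summing over $x$ gives at most $\delta|\mathcal T_n|^2\le\delta(n+1)^4\le1/10$. Fix a permutation and a seed for which this sum is at most $1/10$. ∎

### A.5 Proof of Theorem 1

(a) On a sample with mean $x$, return any $y\in E_G$ with $p(y)=x$. By (3) this is an exact minimizer, and its loss on $z$ is $\|x-z\|^2$. Replacing one example moves $x$ by at most $\sqrt3/n$. Since $T$ has diameter $\sqrt3$, the loss changes by at most $6/n$.

(b) We may assume $\alpha<1$. Apply the map $\varphi$ of Lemma 2, with $\eta=\sqrt\alpha$, to the sample mean. By (3) this rule is $\alpha$-accurate. Its rate is at most $\sqrt3\operatorname{Lip}(\varphi)/n$.

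(c) Put $y(x)=A(S_x)$. Values at adjacent points differ by at most $1/10$, and (3) gives the other two hypotheses of Lemma 1.

(d) Suppose $\delta(n+1)^4\le1/10$, since otherwise there is nothing to prove. Fix the seed and permutation of Lemma 4. The rule is now deterministic, so it succeeds on every $\sigma S_x$. Argue as in (c).

By (b) and (c), $P_{G_u}$ is stably learnable exactly when $F(G_u)<\infty$. The final claims follow from Lemma 3. ∎

### A.6 Proof of Lemma 5

Draw the $a_v$ independently and uniformly from the unit ball of $\mathbb R^{d-2}$. Let $\omega_k$ be the volume of the unit $k$-ball. The probability that $a_v$ lies within $s$ of the span of five specified others is at most
$$\frac{\omega_5\,\omega_{d-7}}{\omega_{d-2}}\,s^{d-7}<(C_1s)^{d-7}\le(C_1s)^{d/8}.$$
A suitable absolute $C_1$ exists because $\omega_{d-7}/\omega_{d-2}$ grows only polynomially in $d$. The number of these events is at most the sixth power of the number of vertices, so at most $(C_1s)^{-d/8}$. With positive probability none occurs.

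In that case $\|\sum_v\lambda_va_v\|>s\|\lambda\|_\infty$ for every nonzero $\lambda$ with at most six nonzero entries. This condition is open, so it also holds for some rational vectors, which can be found by search.

A point of $E_G$ has at most three nonzero coordinates in the core. This proves the required inequality for the core coordinates of $y-y'$.

The nonzero coordinates $y_{b_i}$ of a point of $E_G$ occupy at most two consecutive indices. The cones spanned by the pairs $c_i,c_{i+1}$ tile the plane. So $y_{b_i}$ is a continuous piecewise linear function of $p(y)$, with Lipschitz constant $1/(\|c_i\|\sin60^\circ)<3$. Since $s<1/3$, the inequality holds for these coordinates too. ∎

### A.7 Proof of Proposition 1

(a) Fix $\eta\in(0,1)$. For the finitely many $j\in J$ with $s_j\ge\eta$, let $\varphi_j$ be given by Lemma 2 with this $\eta$. Define $\varphi$ on $R_j$ by
$$\varphi(o_j+s_jx)=(o_j,0)+s_j\,\iota_j(\varphi_j(x)).$$
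Elsewhere on $T$ put $\varphi(x)=(x,0)$. The pieces agree on the boundaries because $\iota_j(\beta(x))=(x,0)$. So $\varphi$ is Lipschitz.

We have $\|\pi(\varphi(x))-x\|\le\eta$ everywhere. Also $\operatorname{dist}(\varphi(x),X)\le\eta$, since every point of an ignored triangle is within $\eta$ of its boundary. By (4), applying $\varphi$ to the sample mean gives an $\eta$-accurate rule with rate $O(1/n)$.

(b) Put $\theta=4\sqrt\alpha$ and $s=s_j$. The hypothesis gives $960\,\theta\le s^2\le s$. By (4), every $w$ that is $\alpha$-optimal for $x$ satisfies
$$\|\pi(w)-x\|\le\theta,\qquad\operatorname{dist}(w,X)\le\theta. \tag{5}$$
Let $\varphi:T\to\mathcal H$ be the piecewise affine extension of $w$. Adjacent values differ by at most $18\theta$. So for every $\mu\in T$,
$$\|\pi(\varphi(\mu))-\mu\|\le\theta,\qquad\operatorname{dist}(\varphi(\mu),X)\le19\theta .$$

For $x\in\mathcal T_n$, let $\mu=o_j+sx$, and let $\xi$ be a point of $X$ nearest to $\varphi(\mu)$. Then $\|\pi(\xi)-\mu\|\le20\theta<s$, so $\xi$ lies in $X_j$ or in the flat part. In the second case, the segment from $\pi(\xi)$ to $\mu$ meets $\partial R_j$. Replace $\xi$ by the corresponding point of $\partial R_j\times\{0\}\subseteq X_j$. In both cases we obtain $\xi(x)\in X_j$ with
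$$\|\pi(\xi(x))-\mu\|\le20\theta,\qquad\|\xi(x)-\varphi(\mu)\|\le39\theta .$$

Write $\xi(x)=(o_j,0)+s\,\iota_j(y(x))$ with $y(x)\in E_{G_j}$. Then $Q(y(x))=0$ and $\|p(y(x))-x\|\le20\theta/s\le1/10$.

For adjacent $x,x'$, the corresponding points $\mu,\mu'$ differ by $s$ times a grid edge. Hence $\|\varphi(\mu)-\varphi(\mu')\|\le18\theta$, and $\|\xi(x)-\xi(x')\|\le96\theta$. Lemma 5 gives
$$\|y(x)-y(x')\|_\infty\le96\theta/s^2\le1/10 .$$
Lemma 1 now yields $n\ge F(G_j)$. ∎

### A.8 Proof of Theorem 2(a)

For each $j\ge j_0$, put $m_j=\lfloor M_j/C_0\rfloor-1$. Since $d\ge8$, a large absolute $j_0$ makes every $m_j$ large enough for Lemma 3. That lemma gives a graph $G_j$ with at most $M_j$ vertices and
$$B(m_j-k_0)<F(G_j)<\infty .$$
Let $P_d=P((G_j)_{j\ge j_0})$. It is stably learnable by Proposition 1(a).

Given $\alpha\le\alpha_0$, choose $j$ with $62\alpha^{1/4}\le s_j<124\alpha^{1/4}$, and put $r=\alpha^{-d/200}$. Then
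$$M_j\ge(124C_1\alpha^{1/4})^{-d/48}=r\cdot\Big(\frac{\alpha^{-1/100}}{124C_1}\Big)^{d/48}.$$
For a small enough absolute $\alpha_0$, this gives $j\ge j_0$ and $m_j-k_0\ge2r$. Hence
$$F(G_j)>B(2r). \tag{6}$$

An $\alpha$-accurate rule with rate $\sqrt\alpha$ would satisfy the hypotheses of Proposition 1(b), with $w(x)=A(S_x)$. By (6), no such rule exists at $n=B(2r)$. Therefore $\Lambda(P_d,\alpha)\ge\sqrt\alpha\,B(2r)$.

Finally, $r\ge\alpha^{-1/25}$. For small $\alpha_0$, (B1) gives $B(2r)\ge B(r)^2$ and (B2) gives $B(r)\ge\alpha^{-1/2}$. So $\Lambda(P_d,\alpha)\ge B(r)$. ∎

### A.9 Proof of Theorem 2(b) and (c)

Put $\eta=1/\lceil130/\alpha\rceil$. Let $N$ be the set of points of the lattice $(\eta/\lceil\sqrt d\,\rceil)\mathbb Z^d$ that lie in $\mathcal H$. Rounding coordinates toward zero moves any point of $\mathcal H$ to a point of $N$ at distance at most $\eta$. A volume comparison gives $|N|\le(O(1)/\eta)^d$.

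(b) For $w\in N$ and $z\in Z$, let $q(w,z)\in[0,1]$ be a multiple of $\eta$ within $\eta$ of $\ell(w,z)$. Write $q_x(w)$ for its average under the distribution $x$. The table $q$, together with $d$ and $\eta$, can be written in $\alpha^{-O(d)}$ bits.

Consider the program that reads this description and searches for an integer $n_0\ge1/\eta$ and a map $a:\mathcal T_{n_0}\to N$ such that
$$q_x(a(x))\le\min_{w\in N}q_x(w)+4\eta,\qquad\|a(x)-a(x')\|\le4\eta$$
for all $x$ and all $x'$ adjacent to $x$. Each candidate can be checked in rational arithmetic. When it finds one, the program prints $40n_0d^2/\eta^2$.

The search terminates. For large $n_0$ there is an $\eta$-accurate rule $A$ with rate $\eta$, and rounding $A(S_x)$ to $N$ gives a valid $a(x)$. By universality,
$$40n_0d^2/\eta^2\le B(\alpha^{-Cd}). \tag{7}$$

Let $a$ be the map found, and let $\varphi$ be its piecewise affine extension. Each $a(x)$ is $7\eta$-optimal for $x$. If $\mu$ lies in a small triangle with vertex $x$, then $\|\varphi(\mu)-a(x)\|\le4\eta$. Moreover $\mu$ and $x$ are within $1/n_0\le\eta$ in total variation. So $\varphi(\mu)$ is $13\eta$-optimal for $\mu$.

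For any $n$, applying $\varphi$ to the sample mean is therefore an $(\alpha/10)$-accurate rule. Its rate is at most $4\eta n_0/n\le n_0/n$. Together with (7), this proves (b).

(c) A distribution is now a point of $[0,1]$. Take a large multiple $n_0$ of $1/\eta$ and an $\eta$-accurate rule with rate $\eta$. Round its outputs on sorted samples to $N$. This gives a walk in $N$, indexed by the multiples of $1/n_0$, with steps of length at most $3\eta$.

Divide $[0,1]$ into intervals of length $\eta$. Every point that the walk visits during one interval is $4\eta$-optimal for all distributions in that interval. Within each interval, erase the loops of the walk. This keeps the endpoints and leaves at most $|N|$ steps. Traverse the resulting polygonal path at constant speed.

We obtain a $3|N|$-Lipschitz map on $[0,1]$ whose values are $7\eta$-optimal. Hence $\Lambda(P,\alpha)\le3|N|\le\alpha^{-Cd}$. ∎

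### A.10 Proof of Theorem 3 and Corollary 1

We first prove a claim about any problem $P(\mathcal G)$.

*Claim.* Let $j\in J$ and $62\alpha^{1/4}\le s_j$, and let $\sigma$ be a permutation. Suppose that an $\varepsilon$-private output perturbation with $\varepsilon\le1$, run on $\sigma S_x$, returns an $\alpha$-optimal hypothesis for $x$ with probability at least $9/10$, for every $x\in\mathcal T_n$. Then $n\ge F(G_j)$.

Put $\theta=4\sqrt\alpha$. By (5), an $\alpha$-optimal hypothesis has norm at most $1+\theta<2$. It lies in the interior of $\mathcal H$, so the projection is inactive whenever the mechanism succeeds.

Let $w$ be $\alpha$-optimal for the corner $c_0$. A point of $X$ nearest to $w$ has its first two coordinates within $2\theta$ of $c_0$, so it belongs to the flat part. Hence $\|w-(c_0,0)\|\le3\theta$. Success on the constant sample therefore gives a closed ball $O$ of radius $3\theta$ with $\Pr[\kappa\in O]\ge9/10$.

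Suppose that neighbors $S,S'$ had $\|A(S)-A(S')\|>6\theta$. Then $A(S)+O$ and $A(S')+O$ would be disjoint. Privacy applied to the first of these sets would give $9/10\le e^\varepsilon/10$, which is false. So $\|A(S)-A(S')\|\le6\theta$ for all neighbors.

For each $x$, the event that $\kappa\in O$ and the mechanism succeeds on $\sigma S_x$ has probability at least $8/10$. Choose a value $\kappa_x$ in this event, and put $w(x)=A(\sigma S_x)+\kappa_x$. Values at adjacent points differ by at most $12\theta+6\theta=72\sqrt\alpha$. Proposition 1(b) proves the claim.

*Part (a)* follows from the claim and (6), with $\sigma$ the identity.

*Part (b).* If $\delta(n+1)^4>1/10$, the inequality holds. Otherwise, fix the seed and permutation given by Lemma 4, and apply the claim and (6).

*Part (c).* Use the rule from Appendix A.9, which is $(\alpha/10)$-accurate with rate $n_0/n$. By (7),
$$n\ge\frac{40n_0d^2\ln(2/\delta)}{\eta^2\varepsilon}.$$
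By (1), the noise has norm at most $\alpha/2$ with probability at least $1-\delta/2$. Projection does not increase the distance to a point of $\mathcal H$, so the excess training error is then at most $3\alpha/5$.

By Hoeffding's inequality for the three frequencies, the empirical distribution is within $\alpha/5$ of $\mathcal D$ in total variation with probability at least $1-\delta/2$. When both events occur, the output is $\alpha$-optimal for $\mathcal D$.

*Corollary 1.* Given $u$, take $d=8$ and compute a $j\ge j_0$ for which $G_u$ has at most $M_j$ vertices. Let $\mathcal G$ consist of the single graph $G_j=G_u$. Then $X$ is a computable finite union of polytopes with algebraic vertices.

If $U(u)$ halts, Proposition 1(a) and part (c) show that output perturbation reaches every accuracy. If it does not halt, then $F(G_u)=\infty$, and the claim rules out accuracy $(s_j/62)^4$ at every sample size. An algorithm for the task would therefore decide the halting problem. ∎
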